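# GRAPH PARTITIONING AND QUADRATIC PROGRAMMING: SHORT PROOFS OF EXACTNESS AND LOCAL OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Krylyuk showed that two-set min-cut partitioning with prescribed set sizes is equivalent to a continuous quadratic program, provided that the edge weights $a_{ij}$ and a diagonal perturbation $\mathbf D$ satisfy $d_{ii}+d_{jj}\ge 2a_{ij}$. Under the same hypothesis, a shorter proof is obtained by eliminating the squares from the expansion of the cost. It shows that every rounding of an optimal point that respects the size constraint is optimal, so no iterative rounding procedure is needed. The same expansion reduces their sufficient condition for a local minimizer to one inequality. Bounds on the set sizes and partitions into several sets are also treated.

**Key words.** graph partitioning, min-cut, quadratic programming, rounding, optimality conditions

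**AMS subject classifications.** 90C35, 90C27, 90C20

## 1. Introduction

This paper simplifies the theory of the continuous formulation of graph partitioning due to Hager and Krylyuk [4]. The problem is to split the vertices of a weighted graph into sets of prescribed sizes so that the edges between the sets have least total weight. The main theorem of [4] (Theorem 2.1 there) states that, under a condition on a diagonal perturbation, a certain linearly constrained quadratic program has a 0/1 solution, which describes an optimal partition into two sets. Its companion (Theorem 3.1 there) identifies the local minimizers. We prove both in full, without using any result from the literature.

Earlier work obtains a 0/1 solution in one of two ways:

(a) *Iterative rounding.* Two fractional components are moved in opposite directions until one reaches a bound, and the argument continues by induction. This is the method of [4], of Ageev and Sviridenko [1], and of Hager, Phan, and Zhang [6].

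(b) *Polyhedral arguments.* Tardella [8] obtains a vertex minimizer from concavity along suitable directions in the faces of a polyhedron. To apply this principle, one finds such directions and checks that the vertices are 0/1 vectors.

Both methods search for a good 0/1 point. Our observation is that the search is unnecessary. As in [4], we test a local minimizer against small exchanges between two fractional components. Once the squares are removed from the cost, this test accounts for every coefficient of the cost as a function of the fractional components. That function is therefore constant, and all these components can be rounded at once. The proof needs no induction, step length, limiting argument, or description of extreme points. Iterative rounding retains the algorithmic advantage that it can start from any feasible point [6].

The original existence proof was already fairly short, and the larger saving is in the optimality conditions. Sufficiency is proved in [4] by expanding a Lagrangian, dividing the Hessian into sixteen blocks, estimating error terms, and treating a degenerate case separately. Hager and Hungerford [5] develop optimality conditions for general polyhedra in terms of edge directions and apply them to graph partitioning. Lu, Sidiropoulos, and Konar [7] give an analogous characterization for the unweighted densest subgraph problem with prescribed size, when the diagonal condition is strict. Here, sufficiency follows from the single inequality (9), which also covers the degenerate cases.

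The algebraic ingredients are familiar. Rewriting a quadratic by means of a linear constraint is a standard device in optimization over a simplex [2], where coefficients like our $c_{ij}$ define the convexity graph (see [3]). A partial form of our identity (5) occurs in [4, eq. (23)], but it is not used there to obtain a 0/1 solution. The weights in (9) are the usual product solution of a transportation problem. Our contribution is the use of these devices to shorten the proofs.

Section 2 proves the main theorem, and section 3 proves the optimality conditions. In each section, the version with bounds on the set size follows by adding one isolated vertex. Section 4 condenses the multiset argument of [4] for completeness.

## 2. Two-set partitions

Consider a graph on the vertices $1,\dots,n$ whose edge weights form a real symmetric matrix $\mathbf A$ with zero diagonal. Missing edges have weight zero, and negative weights are allowed. For an integer $m$ with $0<m<n$, a *min-cut* is a partition into sets of sizes $m$ and $n-m$ for which the total weight of the edges between the sets is least. Given a diagonal matrix $\mathbf D$, the continuous problem is

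$$
\begin{array}{rl}
\text{minimize} & f(\mathbf x)=(\mathbf 1-\mathbf x)^{\mathsf T}(\mathbf A+\mathbf D)\mathbf x\\
\text{subject to} & \mathbf 0\le \mathbf x\le \mathbf 1,\quad \mathbf 1^{\mathsf T}\mathbf x=m.
\end{array}
\tag{1}
$$

The feasible 0/1 vectors correspond to the partitions

$$
V_1=\{i:x_i=1\},\qquad V_2=\{i:x_i=0\}
\tag{2}
$$

with $|V_1|=m$. For such a vector, $f(\mathbf x)=\sum_{i\in V_2,\,j\in V_1}a_{ij}$ is the weight of the cut. The hypothesis on $\mathbf D$ is

$$
c_{ij}:=d_{ii}+d_{jj}-2a_{ij}\ge 0\quad\text{for all } i\ne j,
\tag{3}
$$

and its strict form is

$$
c_{ij}>0\quad\text{for all } i\ne j.
\tag{4}
$$

Fix a feasible point $\mathbf y$. Let $\mathcal F=\{i:0<y_i<1\}$, and let $\mathbf g=(\mathbf A+\mathbf D)(\mathbf 1-2\mathbf y)$ be the gradient of $f$ at $\mathbf y$, so that

$$
f(\mathbf y+\mathbf z)-f(\mathbf y)=\mathbf g^{\mathsf T}\mathbf z-\mathbf z^{\mathsf T}(\mathbf A+\mathbf D)\mathbf z .
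$$

If $\mathbf 1^{\mathsf T}\mathbf z=0$, then $-z_i^2=\sum_{j\ne i}z_iz_j$. Substituting this for each square gives

$$
f(\mathbf y+\mathbf z)-f(\mathbf y)=\sum_i g_iz_i+\sum_{i<j}c_{ij}z_iz_j
\qquad\text{when }\mathbf 1^{\mathsf T}\mathbf z=0.
\tag{5}
$$

Below, $\mathbf e_i$ denotes the $i$th coordinate vector.

**THEOREM 2.1** (Hager and Krylyuk). *Let $m$ be an integer with $0<m<n$. Under* (3), *problem* (1) *has a 0/1 solution, and the corresponding partition* (2) *is a min-cut. Under* (4), *all local minimizers of* (1) *are 0/1 vectors.*

*Proof.* Let $\mathbf y$ be a local minimizer, and let $i,j\in\mathcal F$ be distinct. For small $t>0$, both points $\mathbf y\pm t(\mathbf e_i-\mathbf e_j)$ are feasible and cost at least $f(\mathbf y)$. By (5),

$$
t\,|g_i-g_j|+t^2c_{ij}\le 0 .
$$

Both terms are nonnegative, so $g_i=g_j$ and $c_{ij}=0$. Both sums in (5) therefore vanish when $\mathbf z$ is supported on $\mathcal F$ and $\mathbf 1^{\mathsf T}\mathbf z=0$. That is,

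$$
f(\mathbf x)=f(\mathbf y)\quad\text{for every feasible $\mathbf x$ that agrees with $\mathbf y$ outside $\mathcal F$.}
\tag{6}
$$

Now take $\mathbf y$ to be a global minimizer, which exists by compactness. The sum $r=\sum_{i\in\mathcal F}y_i$ is an integer between $0$ and $|\mathcal F|$. Set any $r$ of the fractional components to 1 and the rest to 0. By (6), the resulting 0/1 vector solves (1). In particular, it is best among the feasible 0/1 vectors, so it gives a min-cut.

Under (4), the equality $c_{ij}=0$ is impossible, so a local minimizer has at most one fractional component. Since its components sum to an integer, it has none. □

*Remark* 2.1. The proof gives more than the statement. By (6), a solution with fractional set $\mathcal F$ yields $\binom{|\mathcal F|}{r}$ optimal 0/1 vectors. Also, no condition on $\mathbf D$ is required for $i=j$.

Next let the size of $V_1$ range between integers $l$ and $u$, where $0\le l<u\le n$:

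$$
\text{minimize } f(\mathbf x)\quad\text{subject to}\quad \mathbf 0\le\mathbf x\le\mathbf 1,\quad l\le\mathbf 1^{\mathsf T}\mathbf x\le u.
\tag{7}
$$

**COROLLARY 2.2** ([4]). *If* (3) *holds and all $d_{ii}\ge0$, then* (7) *has a 0/1 solution, which gives a cut of least weight subject to $l\le|V_1|\le u$. If* (4) *holds and all $d_{ii}>0$, then all local minimizers of* (7) *are 0/1 vectors.*

*Proof.* Let $\mathbf y$ be a global minimizer for the first assertion, or a local minimizer for the second. Choose an integer $m$ with

$$
l\le m-1\le\mathbf 1^{\mathsf T}\mathbf y\le m\le u.
$$

Add an isolated vertex $0$ with $d_{00}=0$ and $x_0=m-\mathbf 1^{\mathsf T}\mathbf x$. The restriction of (7) to $m-1\le\mathbf 1^{\mathsf T}\mathbf x\le m$ becomes problem (1) for the enlarged graph. Since $c_{0i}=d_{ii}$, Theorem 2.1 applies. □

## 3. Optimality conditions

In this section, $m$ may be any real number with $0<m<n$. For a feasible $\mathbf y$ and a scalar $\lambda$, put $\boldsymbol\mu=\mathbf g+\lambda\mathbf 1$ and

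$$
\mathcal L_0=\{i:y_i=0,\ \mu_i=0\},\qquad \mathcal U_0=\{i:y_i=1,\ \mu_i=0\}.
$$

The conditions of [4] are as follows, the first being the Karush–Kuhn–Tucker condition.

(P1) $\mu_i\ge0$ whenever $y_i<1$, and $\mu_i\le0$ whenever $y_i>0$.

(P2) $c_{ij}=0$ for distinct $i,j\in\mathcal F$.

(P3) $c_{ij}=0$ whenever $i$ and $j$ belong to different sets among $\mathcal F$, $\mathcal L_0$, and $\mathcal U_0$.

Call an ordered pair $(i,j)$ *admissible* if $i\ne j$, $y_i<1$, and $y_j>0$. For such a pair, $\mathbf y+t(\mathbf e_i-\mathbf e_j)$ is feasible when $t>0$ is small. The equivalence of (a) and (c) below is Theorem 3.1 of [4].

**THEOREM 3.1.** *Assume* (3), *let $m$ be real with $0<m<n$, and let $\mathbf y$ be feasible in* (1). *The following are equivalent:*

(a) *$\mathbf y$ is a local minimizer of* (1).

(b) *Every admissible pair satisfies $g_i\ge g_j$, with $c_{ij}=0$ in the case of equality.*

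(c) *Conditions* (P1)–(P3) *hold for some $\lambda$.*

*Proof.* There are finitely many pairs and $c_{ij}\ge0$, so (b) holds exactly when there is a $\rho>0$ such that

$$
g_i-g_j-tc_{ij}\ge0\quad\text{for all admissible }(i,j)\text{ and all }0<t\le\rho .
\tag{8}
$$

Taking $\mathbf z=t(\mathbf e_i-\mathbf e_j)$ in (5) shows that (a) implies (8).

Conversely, assume (8), and let $\mathbf y+\mathbf z$ be feasible with $0<\|\mathbf z\|_1\le2\rho$. Put $I=\{i:z_i>0\}$, $J=\{j:z_j<0\}$, and

$$
t=\sum_{i\in I}z_i=\sum_{j\in J}|z_j|\le\rho .
$$

Every pair in $I\times J$ is admissible. Discarding from (5) the nonnegative terms $c_{ij}z_iz_j$ with $z_iz_j\ge0$, we obtain

$$
\begin{aligned}
f(\mathbf y+\mathbf z)-f(\mathbf y)
&\ge\sum_i g_iz_i-\sum_{i\in I,\,j\in J}c_{ij}z_i|z_j|\\
&=\sum_{i\in I,\,j\in J}\frac{z_i|z_j|}{t}\,(g_i-g_j-tc_{ij})\ \ge\ 0 .
\end{aligned}
\tag{9}
$$

Thus (a) and (b) are equivalent.

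It remains to restate (b) in terms of $\lambda$. The inequalities $g_i\ge g_j$ for admissible pairs say that

$$
\max\{g_j:y_j>0\}\le\min\{g_i:y_i<1\},
$$

while (P1) says that $-\lambda$ is at least the left side and at most the right side. Hence these inequalities hold exactly when (P1) holds for some $\lambda$. For any such $\lambda$, the vector $\boldsymbol\mu$ vanishes on $\mathcal F$, and each admissible pair has $\mu_i\ge0\ge\mu_j$. So $g_i=g_j$ exactly when $i\in\mathcal F\cup\mathcal L_0$ and $j\in\mathcal F\cup\mathcal U_0$. Up to order, these are the pairs listed in (P2) and (P3). □

*Remark* 3.1. The proof supplies an explicit neighborhood. At a local minimizer $\mathbf y$, let $\rho$ be the least ratio $(g_i-g_j)/c_{ij}$ over admissible pairs with $c_{ij}>0$, or $\infty$ if there is no such pair. Then $f(\mathbf x)\ge f(\mathbf y)$ for all feasible $\mathbf x$ with $\|\mathbf x-\mathbf y\|_1\le2\rho$.

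The isolated vertex again takes care of bounds on the set size.

**COROLLARY 3.2** ([4, Corollary 3.3]). *Assume* (3) *and $d_{ii}\ge0$ for all $i$. Let $\mathbf y$ be feasible in* (7), *and put $s=\mathbf 1^{\mathsf T}\mathbf y$. Then $\mathbf y$ is a local minimizer if and only if some $\lambda$, with $\lambda\ge0$ if $s>l$ and $\lambda\le0$ if $s<u$, satisfies* (P1)–(P3) *and the following condition:*

(P4) *If $\lambda=0$, then $d_{ii}=0$ on $\mathcal F\cup\mathcal U_0$ when $s>l$, and $d_{ii}=0$ on $\mathcal F\cup\mathcal L_0$ when $s<u$.*

*Proof.* Put $y_0=(u-s)/(u-l)$ and $m=s+y_0$, so that $l+1\le m\le u$. Then $y_0<1$ exactly when $s>l$, and $y_0>0$ exactly when $s<u$. Near $\mathbf y$, the size constraint in (7) is equivalent to $m-1\le\mathbf 1^{\mathsf T}\mathbf x\le m$. Add vertex $0$ as in Corollary 2.2 and apply Theorem 3.1. We have $\mu_0=\lambda$ and $c_{0i}=d_{ii}$. Condition (P1) at vertex $0$ is thus the sign condition on $\lambda$, and the instances of (P2) and (P3) involving vertex $0$ are (P4). □

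## 4. Multiset partitions

Let $\mathbf m$ be a vector of $k$ positive integers with sum $n$. For partitions into sets of sizes $m_1,\dots,m_k$, the variable is an $n\times k$ matrix:

$$
\begin{array}{rl}
\text{maximize} & \Phi(\mathbf X)=\operatorname{tr}\mathbf X^{\mathsf T}(\mathbf A+\mathbf D)\mathbf X\\
\text{subject to} & \mathbf X\mathbf 1=\mathbf 1,\quad \mathbf X^{\mathsf T}\mathbf 1=\mathbf m,\quad \mathbf X\ge\mathbf 0 .
\end{array}
\tag{10}
$$

The columns of a feasible 0/1 matrix describe a partition, and $\Phi(\mathbf X)$ then equals $\mathbf 1^{\mathsf T}(\mathbf A+\mathbf D)\mathbf 1$ minus twice the weight of its cut. No new idea is claimed in the following proof. It uses the cycle direction of [4] and replaces the induction there by a standard perturbation.

**THEOREM 4.1** ([4, Theorem 6.1]). *Under* (3), *problem* (10) *has a 0/1 maximizer. Hence its 0/1 maximizers are exactly the solutions of the problem restricted to 0/1 matrices. Under* (4), *all local maximizers of* (10) *are 0/1 matrices.*

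*Proof.* Assume (4), and let $\mathbf Y$ be feasible with a fractional entry. Form a bipartite graph by joining row $i$ to column $p$ when $0<y_{ip}<1$. Since all row and column sums are integers, no vertex has degree one, so the graph contains a simple cycle. Let $\mathbf W$ have entries alternately $1$ and $-1$ along this cycle and $0$ elsewhere. Each nonzero column of $\mathbf W$ has the form $\mathbf e_i-\mathbf e_j$ and contributes $c_{ij}>0$ to $\Phi(\mathbf W)$. For small $t>0$, both $\mathbf Y\pm t\mathbf W$ are feasible, and

$$
\Phi(\mathbf Y+t\mathbf W)+\Phi(\mathbf Y-t\mathbf W)=2\Phi(\mathbf Y)+2t^2\Phi(\mathbf W)>2\Phi(\mathbf Y).
$$

So $\mathbf Y$ is not a local maximizer.

Now assume only (3), and let $M$ be the maximum of $\Phi$ over the feasible 0/1 matrices. For $\epsilon>0$, the matrix $\mathbf D+\epsilon\mathbf I$ satisfies (4). The perturbed problem therefore attains its maximum at a 0/1 matrix, which has exactly $n$ ones. It follows that every feasible $\mathbf X$ satisfies

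$$
\Phi(\mathbf X)\le\Phi(\mathbf X)+\epsilon\operatorname{tr}\mathbf X^{\mathsf T}\mathbf X\le M+\epsilon n .
$$

Letting $\epsilon\to0$ gives $\Phi(\mathbf X)\le M$. □
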